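\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\mv}{\,\mid\,}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dZ}{d_{\mathcal{Z}}}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\zb}{\bar z}
\newcommand{\ub}{\bar u}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\onabla}{\overline\nabla}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
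\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On secants, normals and the graphical Lipschitz property\\ of set-valued mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent{\bf Abstract.} By a theorem of Gfrerer, a locally closed set whose paratingent cone is orthogonal to its limiting normal cone is locally the graph of a Lipschitz mapping, which is strictly differentiable at the reference point. We prove that the set is already a Lipschitz graph when the two cones have only the origin in common. If the smallest angle between them is $\pi/2-\alpha$, then the set is a graph over each of its limiting tangent spaces with Lipschitz modulus at most $\tan\alpha$. This bound is sharp, and the case $\alpha=0$ is Gfrerer's theorem. Up to the choice of the inner product our condition is also necessary. It therefore yields a point-based characterization of Lipschitz manifolds and of graphically Lipschitzian multifunctions. The main tool is a linearization theorem which shows in particular that the strict derivative of a multifunction with the Aubin property has a linear selection.
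}

\section{Introduction}

Lipschitz manifolds and strictly smooth sets were brought into variational analysis by Rockafellar \cite{Ro85}. Applied to the graph of a multifunction, they give the graphical Lipschitz property and the strict proto-differentiability of Poliquin and Rockafellar \cite{PolRo96}. In \cite{Ro85} strict smoothness is characterized for sets which are assumed to be Lipschitz manifolds. Gfrerer \cite[Proposition 3.1, Theorem 3.2]{Gfr24} showed that this assumption holds automatically: a locally closed set which is strictly smooth at one point is, near this point, the graph of a Lipschitz mapping that is strictly differentiable there. His result is a pointwise counterpart of the theorem of Bigolin and Greco \cite{BiGr12}, according to which a locally closed set is a $C^1$ manifold exactly when it is strictly smooth everywhere. Further criteria in terms of cones are available under additional structure, see Jubin \cite{Ju16} for graphs of continuous maps and topological submanifolds, and Rocha and Sampaio \cite{RoSa25} for definable sets.

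Strict smoothness of $\Omega$ at $\zb$ means that the paratingent cone $T^P_\Omega(\zb)$, which consists of the limits of secants, is orthogonal to the limiting normal cone $N_\Omega(\zb)$. This excludes every kink, however slight. We show that orthogonality can be relaxed to
\begin{equation}\label{EqMain}
T^P_\Omega(\zb)\cap N_\Omega(\zb)=\{0\}.
\end{equation}
Every locally closed set satisfying \eqref{EqMain} is a Lipschitz graph around $\zb$, and the Lipschitz modulus obeys a sharp, dimension-free bound in terms of the angle between the cones (Theorem \ref{ThMain}). For orthogonal cones the bound is zero, which is the strict differentiability obtained in \cite{Gfr24}. Conversely, every Lipschitz manifold satisfies \eqref{EqMain} after a linear change of coordinates (Theorem \ref{ThChar}). As a consequence, the graphical Lipschitz property, which is a hypothesis in the derivative criteria of \cite[Corollary 3.3]{Gfr24}, can itself be read off from the strict derivative and the coderivative at the reference point.

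If a subspace $L$ is prescribed, the inverse mapping theorem \cite[Theorem 2.7]{GfrOut22} decides whether $\Omega$ is a Lipschitz graph over $L$. For a strictly smooth set both cones are subspaces and a suitable $L$ is at hand; this is the route taken in \cite{Gfr24}. Under \eqref{EqMain} both cones may be nonconvex, and the problem is to find $L$. We solve it by proving that, for every multifunction with the Aubin property, some limit of difference quotient mappings has a linear selection (Theorem \ref{ThLin}). The proof adapts to multifunctions an idea of Fitzpatrick \cite{Fi84} and Preiss \cite{Pr90}, namely that a direction of maximal slope controls the behavior of a Lipschitz function in all other directions. Splitting off lines by repeated blow-ups is also a familiar scheme in metric geometry, see, e.g., \cite{GMR13}. David and Eriksson-Bique \cite{DaEr20} obtain subspaces in blow-ups of sets which carry a suitable measure with Alberti representations; no measure is available in our setting. A set-valued Rademacher theorem of a different kind, with convex processes as derivatives, is due to Daniilidis and Quincampoix \cite{DaQu22}.

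Section 2 collects the definitions and the known facts that we use. The linearization theorem is proved in Section 3. Section 4 contains the main results for sets and mappings, examples on their sharpness, and an application to metric regularity.

All spaces are Euclidean and of finite dimension, possibly zero. For a subspace $L\subset\R^n$ we write $P_L$ for the orthogonal projection onto $L$ and identify $\R^n$ with $L\times L^\perp$ when convenient. Linear mappings carry the operator norm. The symbol $\B_r(z)$ stands for the open ball, and $A^\circ:=\{z^*\mv\skalp{z^*,a}\le0\ \forall a\in A\}$. Limits of sets are taken in the sense of Painlev\'e--Kuratowski. For subspaces we use the metric $\dZ(V,W):=\norm{P_V-P_W}=\dZ(V^\perp,W^\perp)$. If $\dim V=\dim W$, it is the sine of the largest principal angle, that is,
\begin{equation}\label{EqGap}
\dZ(V,W)=\max\{\dist(w,V)\mv w\in W,\ \norm w\le1\}.
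\end{equation}

\section{Basic definitions and preliminary results}

\subsection{Variational geometry and the smoothness defect}

Let $\zb\in\Omega\subset\R^n$. We work with the tangent cone, the Clarke tangent cone and the paratingent cone,
\[
T_\Omega(\zb):=\limsup_{t\downarrow0}\frac{\Omega-\zb}t,\qquad
\widehat T_\Omega(\zb):=\liminf_{\Omega\ni z\to\zb,\ t\downarrow0}\frac{\Omega-z}t,\qquad
T^P_\Omega(\zb):=\limsup_{\Omega\ni z\to\zb,\ t\downarrow0}\frac{\Omega-z}t,
\]
and with the regular and the limiting normal cone,
\[
\widehat N_\Omega(\zb):=T_\Omega(\zb)^\circ,\qquad N_\Omega(\zb):=\limsup_{\Omega\ni z\to\zb}\widehat N_\Omega(z).
\]
These are closed cones, and $\widehat T_\Omega(\zb)\subset T_\Omega(\zb)\subset T^P_\Omega(\zb)=-T^P_\Omega(\zb)$. The set $\Omega$ is {\em strictly smooth} at $\zb$ if $\widehat T_\Omega(\zb)=T^P_\Omega(\zb)$.

\begin{definition}
The {\em smoothness defect} of $\Omega$ at $\zb$ is the angle $\alpha_\Omega(\zb)\in[0,\pi/2]$ given by
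\[
\sin\alpha_\Omega(\zb)=\max\{\skalp{w,z^*}\mv w\in T^P_\Omega(\zb),\ z^*\in N_\Omega(\zb),\ \norm w\le1,\ \norm{z^*}\le1\}.
\]
\end{definition}

\begin{lemma}\label{LemDefect}
Let $\Omega$ be locally closed at $\zb$. Then $\alpha_\Omega(\zb)<\pi/2$ if and only if \eqref{EqMain} holds, and $\alpha_\Omega(\zb)=0$ if and only if $\Omega$ is strictly smooth at $\zb$.
\end{lemma}
\begin{proof}
The first claim is the equality case of the Cauchy--Schwarz inequality. The defect vanishes exactly when $T^P_\Omega(\zb)\subset N_\Omega(\zb)^\circ$, and $N_\Omega(\zb)^\circ=\widehat T_\Omega(\zb)$ by \cite[Theorem 6.28]{RoWe98}.
\end{proof}

A subspace $V$ is a {\em limiting tangent space} of $\Omega$ at $\zb$ if there are points $z_k\to\zb$ in $\Omega$ such that the cones $T_\Omega(z_k)$ are subspaces converging to $V$. The collection $\Sp_\Omega(\zb)$ of these subspaces may be empty. By \cite[(2.5)]{Gfr24}, each $V\in\Sp_\Omega(\zb)$ satisfies
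\begin{equation}\label{EqPair}
V\subset T^P_\Omega(\zb),\qquad V^\perp\subset N_\Omega(\zb).
\end{equation}
Since $\dist(w,V)=\max\{\skalp{w,z^*}\mv z^*\in V^\perp,\ \norm{z^*}\le1\}$, and likewise with $V$ and $V^\perp$ interchanged, it follows that for all $w\in T^P_\Omega(\zb)$ and $z^*\in N_\Omega(\zb)$
\begin{equation}\label{EqAngles}
\dist(w,V)\le\norm w\sin\alpha_\Omega(\zb),\qquad \dist(z^*,V^\perp)\le\norm{z^*}\sin\alpha_\Omega(\zb).
\end{equation}

\subsection{Generalized differentiation and the Aubin property}

For $F:\R^n\tto\R^m$ and $(\xb,\yb)\in\gph F$, the {\em strict derivative} and the {\em limiting coderivative} are defined by
\begin{align*}
v\in D_*F(\xb,\yb)(u)\ &:\Longleftrightarrow\ (u,v)\in T^P_{\gph F}(\xb,\yb),\\
x^*\in D^*F(\xb,\yb)(y^*)\ &:\Longleftrightarrow\ (x^*,-y^*)\in N_{\gph F}(\xb,\yb).
\end{align*}
The collection $\tilde\Sp F(\xb,\yb):=\Sp_{\gph F}(\xb,\yb)$ is the generalized SC derivative of \cite{Gfr24}. The mapping $F$ is {\em strictly proto-differentiable} at $\xb$ for $\yb$ if its graph is strictly smooth at $(\xb,\yb)$. It is {\em graphically regular} there if the regular and the limiting normal cone to its graph coincide.

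Recall that $F$ has the {\em Aubin property} at $\xb$ for $\yb$ if there are $\kappa\ge0$ and neighborhoods $U$ of $\xb$ and $U'$ of $\yb$ such that for all $x,x'\in U$ and $y\in F(x)\cap U'$ there is $y'\in F(x')$ with $\norm{y'-y}\le\kappa\norm{x'-x}$. The infimum of such $\kappa$ is denoted by $\lip F(\xb,\yb)$. For a single-valued Lipschitz mapping $f$ it is the usual Lipschitz modulus $\lip f(\xb)$.

\begin{theorem}[Mordukhovich criterion, {\cite[Theorem 9.40]{RoWe98}}]\label{ThMord}
Let $\gph F$ be locally closed at $(\xb,\yb)$. Then $F$ has the Aubin property at $\xb$ for $\yb$ if and only if $D^*F(\xb,\yb)(0)=\{0\}$. In this case
\[
\lip F(\xb,\yb)=\max\{\norm{x^*}\mv x^*\in D^*F(\xb,\yb)(y^*),\ \norm{y^*}\le1\}.
\]
\end{theorem}

\subsection{On Lipschitz graphs and Lipschitz manifolds}

\begin{definition}\label{DefLip}
Let $\zb\in\Omega\subset\R^n$.
\begin{enumerate}
\item[(i)] $\Omega$ is a {\em Lipschitz graph over the subspace $L$} around $\zb$ if there are an open neighborhood $U\times U'\subset L\times L^\perp$ of $\zb$ and a Lipschitz mapping $f:U\to U'$ with $\Omega\cap(U\times U')=\gph f$. We then put $\ub:=P_L\zb$ and $\ell_L:=\lip f(\ub)$.
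\item[(ii)] $\Omega$ is a {\em Lipschitz manifold of dimension $d$} around $\zb$ \cite{Ro85} if some $C^1$ diffeomorphism $\Phi$, defined on an open neighborhood $O$ of $\zb$, maps $\Omega\cap O$ onto the graph of a Lipschitz mapping $f$ from an open subset of $\R^d$ to $\R^{n-d}$.
\item[(iii)] A multifunction is {\em graphically Lipschitzian} (of dimension $d$) around a point of its graph if this graph is a Lipschitz manifold (of dimension $d$) around the point.
\end{enumerate}
\end{definition}

A $C^1$ diffeomorphism with Jacobian $R$ at $\zb$ transforms the paratingent cone and the limiting normal cone into
\begin{equation}\label{EqTrans}
R\,T^P_\Omega(\zb)\quad\text{and}\quad R^{-T}N_\Omega(\zb),
\end{equation}
respectively, cf.\ \cite[(2.8), (2.9)]{Gfr24}. The next lemma is \cite[Theorem 2.7]{GfrOut22}, see also \cite[Theorem 2.18(iii)]{Gfr24}, applied to the multifunction from $L^\perp$ to $L$ whose inverse has the graph $\Omega$.

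\begin{lemma}\label{LemGraph}
Let $\Omega$ be locally closed at $\zb$ and let $L$ be a subspace. Then $\Omega$ is a Lipschitz graph over $L$ around $\zb$ if and only if
\[
L\cap N_\Omega(\zb)=\{0\}\quad\text{and}\quad L^\perp\cap T^P_\Omega(\zb)=\{0\}.
\]
\end{lemma}

For a Lipschitz mapping $f$ let $\onabla f(\ub)$ be the nonempty compact set of all limits of Jacobians $\nabla f(u_k)$ at points of differentiability $u_k\to\ub$.

\begin{lemma}\label{LemJac}
Let $\Omega$ be a Lipschitz graph over $L$ around $\zb$, with $f$ as in Definition \ref{DefLip}(i), and put $J:=\onabla f(\ub)$.
\begin{enumerate}
\item[(i)] $\Sp_\Omega(\zb)=\{\gph A\mv A\in J\}$ and $\ell_L=\max_{A\in J}\norm A$.
\item[(ii)] $T^P_\Omega(\zb)\subset\bigcup_{A\in\co J}\gph A$ and $N_\Omega(\zb)\subset\bigcup_{A\in\co J}(\gph A)^\perp$.
\item[(iii)] $\alpha_\Omega(\zb)\le2\arctan\ell_L$.
\end{enumerate}
\end{lemma}
\begin{proof}
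The formula for $\Sp_\Omega(\zb)$ is \cite[(2.6)]{Gfr24}. The formula for $\ell_L$ and statement (ii) are standard properties of generalized Jacobians, see \cite[Theorem 9.62]{RoWe98}.

For (iii) we may assume $\ell_L<1$. Let $(u,v)\in T^P_\Omega(\zb)$ and $(u^*,v^*)\in N_\Omega(\zb)$ be unit vectors in $L\times L^\perp$. By (i) and (ii), $\norm v\le\ell_L\norm u$ and $\norm{u^*}\le\ell_L\norm{v^*}$. Hence $\norm v=\sin\phi$ and $\norm{u^*}=\sin\psi$ with $0\le\phi,\psi\le\arctan\ell_L<\pi/4$, and
\[
\skalp{u,u^*}+\skalp{v,v^*}\le\cos\phi\sin\psi+\sin\phi\cos\psi=\sin(\phi+\psi)\le\sin(2\arctan\ell_L).\qedhere
\]
\end{proof}

\subsection{On blow-ups of sets}

Under set convergence, the closed subsets of $\R^n$ containing the origin form a compact metrizable space \cite[Theorems 4.18 and 4.42]{RoWe98}. Topological statements about families of sets refer to this space.

\begin{definition}
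A {\em blow-up} of $\Omega$ at $\zb$ is a set of the form $B=\lim_k(\Omega-z_k)/t_k$, where $\Omega\ni z_k\to\zb$ and $0<t_k\to0$. The family of all blow-ups is denoted by $\T_\Omega(\zb)$.
\end{definition}

Note that the base points $z_k$ are allowed to move.

\begin{lemma}\label{LemBlow}
Let $\Omega$ be locally closed at $\zb$.
\begin{enumerate}
\item[(i)] $\T_\Omega(\zb)$ is nonempty and compact.
\item[(ii)] If $B\in\T_\Omega(\zb)$, $b\in B$ and $t>0$, then $(B-b)/t\in\T_\Omega(\zb)$. In particular, $B-B\subset T^P_\Omega(\zb)$.
\item[(iii)] $N_\Omega(\zb)=\bigcup\{B^\circ\mv B\in\T_\Omega(\zb)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
After intersecting $\Omega$ with a small closed ball around $\zb$ we may assume that $\Omega$ is closed.

ad (i): $\T_\Omega(\zb)$ is the intersection over $\epsilon>0$ of the nested nonempty compact families
\[
\cl\{(\Omega-z)/t\mv z\in\Omega\cap\B_\epsilon(\zb),\ 0<t<\epsilon\}.
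\]

ad (ii): Let $B=\lim_kB_k$ with $B_k=(\Omega-z_k)/t_k$, and choose $b_k\in B_k$ with $b_k\to b$. The points $z_k':=z_k+t_kb_k\in\Omega$ converge to $\zb$, and $(\Omega-z_k')/(tt_k)=(B_k-b_k)/t\to(B-b)/t$. The last assertion follows because every blow-up is a subset of $T^P_\Omega(\zb)$.

ad (iii): Let $B$ and $B_k$ be as before and let $z^*\in B^\circ$. Choose a point $b_k\in B_k$ nearest to $z^*$. Since $0\in B_k$, we have $\norm{z^*-b_k}\le\norm{z^*}$. Thus $(b_k)$ is bounded, and each of its cluster points $b$ belongs to $B$ and satisfies
\[
\norm{z^*}^2\ge\norm{z^*-b}^2\ge\norm{z^*}^2+\norm b^2.
\]
So $b_k\to0$. From $z^*-b_k\in\widehat N_{B_k}(b_k)=\widehat N_\Omega(z_k+t_kb_k)$ we get $z^*\in N_\Omega(\zb)$.

Conversely, let $z^*=\lim_kz_k^*$ with $z_k^*\in\widehat N_\Omega(z_k)$ and $\Omega\ni z_k\to\zb$. We can choose $t_k\in(0,1/k)$ so small that $\skalp{z_k^*,z-z_k}\le\norm{z-z_k}/k$ for all $z\in\Omega\cap\B_{kt_k}(z_k)$. Then every cluster point $B$ of the sequence $(\Omega-z_k)/t_k$ is a blow-up with $z^*\in B^\circ$.
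\end{proof}

\section{Linear selections of the strict derivative}

For single-valued mappings the following theorem is a consequence of Rademacher's theorem. In the general case nothing is assumed about the values of $F$, and $F$ need not have a continuous selection near $\xb$.

\begin{theorem}\label{ThLin}
Assume that $F:\R^n\tto\R^m$ has locally closed graph at $(\xb,\yb)\in\gph F$ and has the Aubin property at $\xb$ for $\yb$. Then there are a blow-up $B\in\T_{\gph F}(\xb,\yb)$ and a linear mapping $C:\R^n\to\R^m$ such that
\[
\gph C\subset B\quad\text{and}\quad\norm C=\lip F(\xb,\yb).
\]
In particular, $Cu\in D_*F(\xb,\yb)(u)$ for all $u\in\R^n$.
\end{theorem}
\begin{proof}
Put $\kappa:=\lip F(\xb,\yb)$ and $\T:=\T_{\gph F}(\xb,\yb)$. Every $B\in\T$ has the lifting property
\begin{equation}\label{EqLift}
\forall b\in B\ \ \forall u\in\R^n\ \ \exists v\in\R^m:\qquad b+(u,v)\in B,\quad\norm v\le\kappa\norm u.
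\end{equation}
By Lemma \ref{LemBlow}(ii) it suffices to check this for $b=0$. Let $B=\lim_k(\gph F-(x_k,y_k))/t_k$ and $\kappa'>\kappa$. For large $k$ the Aubin property provides $v_k$ with $y_k+t_kv_k\in F(x_k+t_ku)$ and $\norm{v_k}\le\kappa'\norm u$. A cluster point $v$ of $(v_k)$ satisfies $(u,v)\in B$ and $\norm v\le\kappa'\norm u$. Since $B$ is closed, \eqref{EqLift} follows by letting $\kappa'\downarrow\kappa$.

If $\kappa=0$, then \eqref{EqLift} proves the theorem with $C=0$. This covers the case $n=0$. We proceed by induction on $n$, for all $m$ simultaneously, and may assume $\kappa>0$.

{\em Step 1: A blow-up with a maximal contact set.}
By Theorem \ref{ThMord} there are unit vectors $e\in\R^n$ and $p\in\R^m$ with $(\kappa e,-p)\in N_{\gph F}(\xb,\yb)$. Define
\[
h(x,y):=\skalp{p,y}-\kappa\skalp{e,x},\qquad H:=\ker h,\qquad\K:=\{B\in\T\mv h\ge0\text{ on }B\}.
\]
The family $\K$ is closed in $\T$, hence compact, and it is nonempty by Lemma \ref{LemBlow}(iii). Order the sets $B\cap H$, $B\in\K$, by inclusion. If $(E_i)$ is a chain of such sets, then the families $\{B\in\K\mv E_i\subset B\}$ are nonempty, compact and totally ordered by inclusion. They have a common member, whose intersection with $H$ is an upper bound of the chain. By Zorn's lemma we can fix $B\in\K$ such that
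\[
E:=B\cap H
\]
is maximal. Note that $0\in E$.

{\em Step 2: The contact set inherits the lifting property.}
Put $w:=(e,\kappa p)\in H$. We claim that $E+\R w=E$ and that
\begin{equation}\label{EqLiftFace}
\forall a\in E\ \ \forall u\in e^\perp\ \ \exists v\in p^\perp:\qquad a+(u,v)\in E,\quad\norm v\le\kappa\norm u.
\end{equation}
Let $a\in E$, $u\in e^\perp$ and $t>0$. We apply \eqref{EqLift} at $a$ to the increment $te+u$ and write the resulting vector as $\kappa tp+v_t$. This gives
\[
a+tw+(u,v_t)\in B,\qquad\norm{\kappa tp+v_t}^2\le\kappa^2(t^2+\norm u^2).
\]
The value of $h$ at this point of $B$ is $\skalp{p,v_t}$. Therefore
\begin{equation}\label{EqKey}
\skalp{p,v_t}\ge0,\qquad2\kappa t\skalp{p,v_t}+\norm{v_t}^2\le\kappa^2\norm u^2.
\end{equation}

For $u=0$ these inequalities force $v_t=0$. Thus $E+tw\subset E$ for all $t\ge0$. In particular $tw\in B$, and Lemma \ref{LemBlow}(ii) together with $h(w)=0$ shows that $B-tw\in\K$. By compactness there is a sequence $t_j\to\infty$ such that $B-t_jw$ converges to some $B^+\in\K$. For $a\in E$ and $s\in\R$ we have $a+sw\in B-t_jw$ as soon as $t_j+s\ge0$. Hence $E\subset E+\R w\subset B^+\cap H$, and the maximality of $E$ yields
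\[
E=E+\R w=B^+\cap H.
\]

Now let $a\in E$ and $u\in e^\perp$ be arbitrary. By \eqref{EqKey} we have $\norm{v_{t_j}}\le\kappa\norm u$ and $0\le\skalp{p,v_{t_j}}\le\kappa\norm u^2/(2t_j)$. So $(v_{t_j})$ has a cluster point $v\in p^\perp$ with $\norm v\le\kappa\norm u$. Since $a+(u,v_{t_j})\in B-t_jw$, we obtain $a+(u,v)\in B^+\cap H=E$. This proves \eqref{EqLiftFace}.

{\em Step 3: Induction.}
The closed set $E':=E\cap(e^\perp\times p^\perp)$ contains the origin and is the graph of a multifunction $G:e^\perp\tto p^\perp$. By \eqref{EqLiftFace}, $G$ has the Aubin property at $0$ for $0$ with $\lip G(0,0)\le\kappa$. As $\dim e^\perp=n-1$, the induction hypothesis provides a linear mapping $C':e^\perp\to p^\perp$ with $\norm{C'}\le\kappa$, points $a_k\in E'$ and numbers $s_k>0$ such that
\[
\gph C'\subset\lim_k\frac{E'-a_k}{s_k}.
\]
The sets $(B-a_k)/s_k$ belong to $\T$ by Lemma \ref{LemBlow}(ii), and they contain $(E'-a_k)/s_k+\R w$ by Step 2. Any cluster point $B'\in\T$ of this sequence therefore contains $\gph C'+\R w$. This subspace is the graph of the linear mapping
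\[
C(se+u):=\kappa sp+C'u\qquad(s\in\R,\ u\in e^\perp).
\]
Since $C'u\perp p$ and $\norm{C'}\le\kappa$, we have $\norm C=\kappa$.
\end{proof}

We will use the theorem in the following geometric form.

\begin{corollary}\label{CorLin}
Let $\Omega\subset\R^n$ be locally closed at $\zb\in\Omega$ and let $L$ be a subspace with $L\cap N_\Omega(\zb)=\{0\}$. Then some blow-up of $\Omega$ at $\zb$ contains a subspace of dimension $\dim L$.
\end{corollary}
\begin{proof}
Regard $\Omega\subset L\times L^\perp$ as the graph of $F:L\tto L^\perp$. Then $D^*F(\zb)(0)=L\cap N_\Omega(\zb)=\{0\}$, so Theorems \ref{ThMord} and \ref{ThLin} apply.
\end{proof}

\section{Point-based characterizations of Lipschitz manifolds and consequences}

It costs nothing to treat a more flexible version of \eqref{EqMain}. For a symmetric $n\times n$ matrix $M$, which may be indefinite or singular, consider the condition
\begin{equation}\label{EqM}
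w\in T^P_\Omega(\zb),\quad Mw\in N_\Omega(\zb)\qquad\Longrightarrow\qquad w=0.
\end{equation}
The choice $M=I_n$ gives \eqref{EqMain}. The two conditions of Lemma \ref{LemGraph} imply \eqref{EqM} with $M=P_L$.

\begin{proposition}\label{PropMain}
Assume that $\Omega\subset\R^n$ is locally closed at $\zb\in\Omega$ and that \eqref{EqM} holds for a symmetric matrix $M$. Let $d$ be the largest dimension of a subspace contained in $T^P_\Omega(\zb)$. Then $\Sp_\Omega(\zb)\ne\emptyset$. For every $V\in\Sp_\Omega(\zb)$ we have $\dim V=\dim MV=d$, and $\Omega$ is a Lipschitz graph over $MV$ around $\zb$.
\end{proposition}
\begin{proof}
Since $0\in N_\Omega(\zb)$, condition \eqref{EqM} shows that every subspace $L\subset T^P_\Omega(\zb)$ satisfies
\begin{equation}\label{EqML}
\dim ML=\dim L,\qquad ML\cap N_\Omega(\zb)=\{0\}.
\end{equation}
Take such an $L$ of dimension $d$. By Corollary \ref{CorLin}, applied to $ML$, some blow-up $B\in\T_\Omega(\zb)$ contains a subspace $V_0$ of dimension $d$.

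We claim that $B=V_0$. Suppose that $b\in B\setminus V_0$. By Lemma \ref{LemBlow}(ii), the cone $T^P_\Omega(\zb)$ contains both $V_0$ and $b+V_0$. Being invariant under multiplication by real numbers, it then contains the subspace $V_0+\R b$ of dimension $d+1$. This contradicts the definition of $d$.

Hence $V_0$ is itself a blow-up, and by Lemma \ref{LemBlow}(ii),(iii) it satisfies \eqref{EqPair}. Now let $V$ be any subspace satisfying \eqref{EqPair}. By \eqref{EqML} we have $MV\cap N_\Omega(\zb)=\{0\}$. If $w\in(MV)^\perp\cap T^P_\Omega(\zb)$, then the symmetry of $M$ gives $Mw\in V^\perp\subset N_\Omega(\zb)$, and so $w=0$. By Lemma \ref{LemGraph}, $\Omega$ is a Lipschitz graph over $MV$ around $\zb$.

Applying this to $V_0$ and using Lemma \ref{LemJac}(i), we see that $\Sp_\Omega(\zb)$ is nonempty and consists of subspaces of dimension $\dim MV_0=d$. All of them satisfy \eqref{EqPair}, which completes the proof.
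\end{proof}

Our main result covers every smoothness defect below $\pi/2$.

\begin{theorem}\label{ThMain}
Assume that $\Omega\subset\R^n$ is locally closed at $\zb\in\Omega$ and that
\[
T^P_\Omega(\zb)\cap N_\Omega(\zb)=\{0\},
\]
that is, $\alpha:=\alpha_\Omega(\zb)<\pi/2$. Then the following statements hold.
\begin{enumerate}
\item[(i)] $\Omega$ is a Lipschitz manifold around $\zb$. Its dimension $d$ is the largest dimension of a subspace contained in $T^P_\Omega(\zb)$.
\item[(ii)] $\Sp_\Omega(\zb)$ is nonempty, and $\Omega$ is a Lipschitz graph around $\zb$ over every $V\in\Sp_\Omega(\zb)$, with modulus
\[
\tan(\alpha/2)\le\ell_V\le\tan\alpha.
\]
\item[(iii)] Let $\sin\beta$, with $\beta\in[0,\pi/2]$, be the diameter of $\Sp_\Omega(\zb)$ with respect to $\dZ$. Then $\beta\le\alpha$ and $\max_{V\in\Sp_\Omega(\zb)}\ell_V=\tan\beta$. If $\beta\le\pi/4$, then $\beta=\alpha$.
\end{enumerate}
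\end{theorem}
\begin{proof}
Proposition \ref{PropMain} with $M=I_n$ gives (i) and the graph property in (ii). The lower bound for $\ell_V$ is Lemma \ref{LemJac}(iii).

The members of $\Sp:=\Sp_\Omega(\zb)$ have dimension $d$ and lie in $T^P_\Omega(\zb)$. Hence \eqref{EqGap} and \eqref{EqAngles} yield $\beta\le\alpha$. For a linear mapping $A:V\to V^\perp$, formula \eqref{EqGap} gives $\dZ(V,\gph A)=\sin(\arctan\norm A)$. By Lemma \ref{LemJac}(i), the family $\Sp$ is compact and
\[
\sin(\arctan\ell_V)=\max_{W\in\Sp}\dZ(V,W)\qquad(V\in\Sp).
\]
Thus $\max_{V\in\Sp}\ell_V=\tan\beta\le\tan\alpha$.

It remains to prove $\alpha\le\beta$ when $\delta:=\sin\beta$ satisfies $\delta^2\le1/2$. Fix $V\in\Sp$, represent $\Omega$ as the graph of $f$ over $V$, and put $J:=\onabla f(\ub)$. For a $d$-dimensional subspace $W$ define
\[
\A_W:=\{A:V\to V^\perp\text{ linear}\mv\dZ(\gph A,W)\le\delta\}.
\]
We claim that $\A_W$ is convex whenever $\dZ(V,W)\le\delta$. Consider the quadratic form $q(z):=\norm{P_{W^\perp}z}^2-\delta^2\norm z^2$. By \eqref{EqGap}, $A\in\A_W$ if and only if $q(u+Au)\le0$ for all $u\in V$. For $z\in V^\perp$ we have $\norm{P_Wz}=\norm{(P_W-P_V)z}\le\delta\norm z$, and therefore $q(z)\ge(1-2\delta^2)\norm z^2\ge0$. So $q$ is convex on each affine space $u+V^\perp$, and the claim follows.

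We use the claim twice. If $W\in\Sp$, then $\A_W$ is convex and contains $J$, so it contains $\co J$. This means that for every $A'\in\co J$ the subspace $W':=\gph A'$ has distance at most $\delta$ from all members of $\Sp$, including $V$. Hence $\A_{W'}$ is also convex and contains $J$. We conclude that
\[
\dZ(\gph A,\gph A')\le\delta\qquad(A,A'\in\co J).
\]
Given $w\in T^P_\Omega(\zb)$ and $z^*\in N_\Omega(\zb)$, Lemma \ref{LemJac}(ii) provides $A,A'\in\co J$ with $w\in\gph A$ and $z^*\perp\gph A'$. Then $\skalp{w,z^*}\le\dist(w,\gph A')\norm{z^*}\le\delta\norm w\norm{z^*}$, which shows $\alpha\le\beta$.
\end{proof}

If $\Omega$ is strictly smooth at $\zb$, then $\alpha=0$ by Lemma \ref{LemDefect}, and (ii) gives $\ell_V=0$. In other words, $\Omega$ is locally the graph over $V$ of a Lipschitz mapping which is strictly differentiable at $\ub$, with derivative zero. This is the main implication of \cite{Gfr24}.

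Condition \eqref{EqMain} depends on the inner product, whereas the property of being a Lipschitz manifold does not. The next theorem shows that there is no other difference between the two.

\begin{theorem}\label{ThChar}
For a set $\Omega\subset\R^n$ which is locally closed at $\zb\in\Omega$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $\Omega$ is a Lipschitz manifold around $\zb$.
\item[(ii)] For every $\epsilon>0$ there is a nonsingular matrix $R$ with $\alpha_{R\Omega}(R\zb)<\epsilon$.
\item[(iii)] There is a nonsingular matrix $R$ with $T^P_{R\Omega}(R\zb)\cap N_{R\Omega}(R\zb)=\{0\}$.
\item[(iv)] Condition \eqref{EqM} holds for some symmetric positive definite matrix $M$.
\item[(v)] Condition \eqref{EqM} holds for some symmetric matrix $M$.
\end{enumerate}
\end{theorem}
\begin{proof}
ad (i)$\Rightarrow$(ii): Let $\Phi$ and $f$ be as in Definition \ref{DefLip}(ii), with $\Phi(\zb)=(\ub,f(\ub))$. For $s>0$ put $R:=\operatorname{diag}(I_d,sI_{n-d})\nabla\Phi(\zb)$. By \eqref{EqTrans}, the set $R\Omega$ has the same paratingent cone and the same limiting normal cone at $R\zb$ as $\gph(sf)$ has at $(\ub,sf(\ub))$. Lemma \ref{LemJac}(iii) gives $\alpha_{R\Omega}(R\zb)\le2\arctan(s\lip f(\ub))$, which tends to zero with $s$.

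The implication (ii)$\Rightarrow$(iii) follows from Lemma \ref{LemDefect}. By \eqref{EqTrans}, the condition in (iii) is \eqref{EqM} with $M=R^TR$, so (iii) implies (iv). The implication (iv)$\Rightarrow$(v) is trivial, and (v)$\Rightarrow$(i) is Proposition \ref{PropMain}.
\end{proof}

For $\Omega=\gph F$ and $\zb=(\xb,\yb)$, condition \eqref{EqMain} takes the form
\begin{equation}\label{EqMap}
v\in D_*F(\xb,\yb)(u),\quad u\in D^*F(\xb,\yb)(-v)\qquad\Longrightarrow\qquad(u,v)=(0,0).
\end{equation}

\begin{corollary}\label{CorMap}
Let the graph of $F:\R^n\tto\R^m$ be locally closed at $(\xb,\yb)\in\gph F$.
\begin{enumerate}
\item[(i)] If \eqref{EqMap} holds, then $F$ is graphically Lipschitzian around $(\xb,\yb)$ and $\tilde\Sp F(\xb,\yb)\ne\emptyset$. The dimension of the graphical Lipschitz property is the largest dimension of a subspace contained in $\gph D_*F(\xb,\yb)$.
\item[(ii)] $F$ is graphically Lipschitzian around $(\xb,\yb)$ if and only if there is a symmetric $(n+m)\times(n+m)$ matrix $M$ such that
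\[
v\in D_*F(\xb,\yb)(u),\quad x^*\in D^*F(\xb,\yb)(y^*),\quad M\binom uv=\binom{x^*}{-y^*}\quad\Longrightarrow\quad(u,v)=(0,0).
\]
\item[(iii)] $F$ is strictly proto-differentiable at $\xb$ for $\yb$ if and only if \eqref{EqMap} holds together with any one of the following conditions:
\begin{enumerate}
\item[(a)] $\gph D_*F(\xb,\yb)$ is a subspace;
\item[(b)] $\gph D^*F(\xb,\yb)$ is a subspace;
\item[(c)] $F$ is graphically regular at $(\xb,\yb)$;
\item[(d)] $\tilde\Sp F(\xb,\yb)$ has at most one element.
\end{enumerate}
\end{enumerate}
\end{corollary}
\begin{proof}
Statements (i) and (ii) are Theorems \ref{ThMain} and \ref{ThChar} for $\Omega=\gph F$. By \cite[Corollary 3.3]{Gfr24}, for a graphically Lipschitzian mapping strict proto-differentiability is equivalent to each of (a)--(c) and to $\tilde\Sp F(\xb,\yb)$ being a singleton. Strict proto-differentiability implies \eqref{EqMap} by Lemma \ref{LemDefect}. Thus (iii) follows from (i).
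\end{proof}

\begin{remark}
The following sets in $\R^2$, all considered at $\zb=0$, show in which respects the results are sharp.
\begin{enumerate}
\item Let $\Omega=\{(x,a|x|)\mv x\in\R\}$ with $0\le a<1$. Lemma \ref{LemJac}(iii) gives $\alpha\le2\arctan a<\pi/2$. The limiting tangent spaces are the lines of slope $\pm a$, so $\beta=2\arctan a$. Hence $\alpha=\beta$ and $\ell_V=\tan\alpha$ for both lines. Thus the upper bound in Theorem \ref{ThMain}(ii) is attained for every $\alpha\in[0,\pi/2)$. For $\alpha\le\pi/4$ it is even attained by every set, by Theorem \ref{ThMain}(iii). We do not know whether $\beta=\alpha$ always holds when $\pi/4<\alpha<\pi/2$.
\item For $a\ge1$ the same set is still a Lipschitz graph, but $(a,-1)\in T^P_\Omega(0)\cap N_\Omega(0)$. So the matrices $R$ and $M$ are needed in Theorem \ref{ThChar}.
\item The union of the parabolas $y=\pm x^2$, which appears in \cite{Gfr24}, is not a manifold although $T_\Omega(0)\perp N_\Omega(0)$. The union of the coordinate axes has $\widehat N_\Omega(0)=\{0\}$. Hence in \eqref{EqMain} one can replace neither $T^P_\Omega(\zb)$ by $T_\Omega(\zb)$ nor $N_\Omega(\zb)$ by $\widehat N_\Omega(\zb)$.
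\item Let $\Omega$ consist of three rays meeting at angles $2\pi/3$. For $z=(s,0)$ and $z'=r(-1/2,\pm\sqrt3/2)$ with $r,s\ge0$ we have $\norm{z'-z}\ge r$. By symmetry it follows that
\[
|\skalp{z^*,z'-z}|\le\tfrac{\sqrt3}2\norm{z^*}\norm{z'-z}\qquad(z,z'\in\Omega,\ z^*\in N_\Omega(z)).
\]
So it is not enough to keep each secant away from the normals at its own endpoints.
\end{enumerate}
\end{remark}

We finally extend the equivalence of regularity properties in \cite[Theorem 3.6]{Gfr24} to mappings with a positive smoothness defect. Recall that $F$ is {\em metrically regular} around $(\xb,\yb)$ with constant $\kappa$ if $\dist(x,F^{-1}(y))\le\kappa\dist(y,F(x))$ for all $(x,y)$ near $(\xb,\yb)$. In this case $\lip F^{-1}(\yb,\xb)\le\kappa$ by \cite[Theorem 9.43]{RoWe98}. The mapping is {\em strongly metrically subregular} at $(\xb,\yb)$ with constant $\kappa$ if $\norm{x-\xb}\le\kappa\dist(\yb,F(x))$ for all $x$ near $\xb$. It is {\em strongly metrically regular} around $(\xb,\yb)$ if $\gph F$ is a Lipschitz graph over $\{0\}\times\R^m$ around this point.

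\begin{theorem}\label{ThReg}
Let the graph of $F:\R^n\tto\R^m$ be locally closed at $(\xb,\yb)\in\gph F$ and put $\alpha:=\alpha_{\gph F}(\xb,\yb)$. Assume that the largest dimension of a subspace contained in $\gph D_*F(\xb,\yb)$ is $m$. Then each of the following conditions implies that $F$ is strongly metrically regular around $(\xb,\yb)$:
\begin{enumerate}
\item[(i)] $F$ is metrically regular around $(\xb,\yb)$ with a constant $\kappa$ such that $\arctan\kappa+\alpha<\pi/2$.
\item[(ii)] $F$ is strongly metrically subregular at $(\xb,\yb)$ with a constant $\kappa$ such that $\arctan\kappa+2\alpha<\pi/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\Omega:=\gph F$, $\zb:=(\xb,\yb)$, $X:=\R^n\times\{0\}$ and $Y:=\{0\}\times\R^m$. In both cases $\alpha<\pi/2$. By Theorem \ref{ThMain}, $\Omega$ is a Lipschitz graph over an $m$-dimensional subspace $V\in\Sp_\Omega(\zb)$. Define $\omega\in[0,\pi/2]$ by $\sin\omega=\dZ(V,Y)=\dZ(V^\perp,X)$.

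It suffices to show that $\omega+\alpha<\pi/2$. Indeed, by \eqref{EqGap}, \eqref{EqAngles} and the triangle inequality for angles, every nonzero vector of $T^P_\Omega(\zb)$ then forms an acute angle with some vector of $Y$, and every nonzero vector of $N_\Omega(\zb)$ forms an acute angle with some vector of $X$. Hence $X\cap T^P_\Omega(\zb)=Y\cap N_\Omega(\zb)=\{0\}$, and Lemma \ref{LemGraph} applies with $L=Y$.

ad (i): By Theorem \ref{ThMord}, applied to $F^{-1}$, every $(x^*,y^*)\in N_\Omega(\zb)$ satisfies $\norm{y^*}\le\kappa\norm{x^*}$. Since $V^\perp\subset N_\Omega(\zb)$, we get $\omega\le\arctan\kappa$.

ad (ii): Every $(u,v)\in T_\Omega(\zb)$ satisfies $\norm u\le\kappa\norm v$. Let $0\ne w_0\in V$. As $\Omega$ is a Lipschitz graph over $V$, there is $w\in T_\Omega(\zb)$ with $P_Vw=w_0$. The angle between $w_0$ and $w$ is at most $\alpha$ by \eqref{EqAngles}, and the angle between $w$ and $Y$ is at most $\arctan\kappa$. Hence $\omega\le\alpha+\arctan\kappa$.
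\end{proof}

\begin{remark}
For $\alpha=0$ the restrictions on $\kappa$ disappear, and we recover the implications (ii)$\Rightarrow$(i) and (iii)$\Rightarrow$(i) of \cite[Theorem 3.6]{Gfr24}. For large $\kappa$ the theorem admits defects of order $1/\kappa$, and this order cannot be improved. On $\R^2=\mathbb C$ let $F(\zeta):=\zeta^2/(\kappa|\zeta|)$ and $F(0):=0$. This mapping is metrically regular around $(0,0)$ and strongly metrically subregular there, both with constant $\kappa$. It is Lipschitz with constant $2/\kappa$, so $\alpha\le4/\kappa$ by Lemma \ref{LemJac}(iii). But it is not strongly metrically regular, because $F(-\zeta)=F(\zeta)$.
\end{remark}

\end{document}
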